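# Convergence of the nonstationary stochastic quasigradient method: a proof without martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short proof of the convergence theorem on which Ermoliev, Keyzer and Norkin (2002) base their estimation method. The theorem concerns projected iterations with bounded stochastic subgradients, convex objectives that converge uniformly on a compact set, and decreasing convex compact feasible sets within that set. Under the usual step size conditions, the iterates approach the solution set of the limit problem with probability one. The proof reads a single inequality twice, first in expectation and then along a sample path. It needs no martingale convergence theorem, maximal inequality or crossing argument. The same inequality gives the error bound for Cesàro averages, with two misprinted constants corrected. Under suitable step size conditions it also gives weak consistency of both the averaged and the final iterate, whether or not the risk function is quadratic.

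## 1. Introduction

Proofs that a stochastic gradient method converges with probability one mostly follow two routes. The first treats a Lyapunov function as an almost supermartingale and applies the theorem of Robbins and Siegmund (1971), which in turn rests on supermartingale convergence. The second shows by martingale theory that the accumulated noise converges, and then analyses the excursions of each path by a deterministic argument (see e.g. Derman and Sacks, 1959; Orabona, 2020; Li and Milzarek, 2022).

Ermoliev, Keyzer and Norkin (2002), henceforth EKN, study the stochastic quasigradient (SQG) method when both the objective and the feasible set change during the iterations. Their main result is Theorem A.1, from which they deduce convergence of the estimation algorithm (their Theorem 3.1) and consistency of the averaged estimates (their Theorem 5.2). They take the second route, combining martingale convergence with a Lyapunov lemma quoted from Ermoliev and Norkin (1998). The first route does not apply directly to the squared distance, because the approximation errors, weighted by the step sizes, need not be summable.

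A known remedy for such errors is to discard the part of the Lyapunov function below a threshold and square the remainder. This truncation goes back to Dvoretzky (1956), and Neri et al. (2025) use it to obtain rates. The work closest to ours is Liu et al. (2026), who truncate a process with controlled increments and then apply the Robbins–Siegmund theorem. Their method is the shortest earlier route to EKN's theorem known to us, but it leaves the passage to almost sure convergence to that cited theorem.

We borrow the truncation and observe that it makes the cited theorem unnecessary. After truncation, the expected decrease caused by the linear term in the recursion is at least a fixed multiple of that term's absolute value. The linear terms are therefore *absolutely* summable, and no cancellation in the noise has to be proved. What remains is a short argument about numerical series, a variant of a lemma of Alber et al. (1998). For ordinary averages, the idea of combining summable moments with slow variation is due to Davenport et al. (1963); see also Lyons (1988).

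### Overview

Both auxiliary theorems of EKN's proof are removed, and none takes their place. We use only elementary properties of convex functions, projections and conditional expectations, and the fact that a nonnegative series with finite expectation is finite almost surely. For deterministic problem data and step sizes, the proof even works when the gradient estimate is unbiased given the current iterate alone. In that case the noise series used by EKN can diverge.

Section 2 shows the idea on the sample mean. Section 3 states and proves the main theorem, and can be read by itself. Section 4 derives the consistency results, and section 5 concludes. The Appendix contains examples on the exact form of the statement.

## 2. Introducing the approach

### Computation of a mean

Let $y^1,y^2,\dots$ be independent observations in $[0,1]$ with mean $\mu$. The sample means satisfy
$$\beta^{t+1}=\beta^t-\rho_t\xi^t,\qquad \xi^t=\beta^t-y^t,\qquad \rho_t=1/t,\qquad\beta^1=0,$$
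and $|\xi^t|\le1$. Write $d_t=|\beta^t-\mu|$ and $e^t=\operatorname{sign}(\beta^t-\mu)$. Then
$$d_{t+1}^2\le d_t^2-2\rho_td_te^t\xi^t+\rho_t^2 .$$
Taking expectations and summing gives $\sum\rho_td_t^2<\infty$ a.s. Along a path, however, the middle term is of order $\rho_td_t$. One power of $d_t$ is missing, and martingale theory is normally called on to make up for it.

### Truncation of the error

Now fix $\varepsilon>0$ and put $u_t=(d_t-\varepsilon)^+$. The triangle inequality gives $u_{t+1}\le|u_te^t-\rho_t\xi^t|$, so that
$$u_{t+1}^2\le u_t^2-2\rho_tu_te^t\xi^t+\rho_t^2. \tag{2.1}$$
The conditional mean of $u_te^t\xi^t$ is $u_td_t\ge\varepsilon u_t$, and its absolute value is at most $u_t$. The powers now agree.

In expectation, (2.1) gives $\sum\rho_tu_t<\infty$ a.s. Along a path, it then shows that the upward moves of $u_t^2$ are summable, so $u_t$ converges. The limit is zero because $\sum\rho_t=\infty$. As $\varepsilon$ is arbitrary, $\beta^t\to\mu$ a.s. The general case follows the same steps.

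## 3. Convergence of the nonstationary method

Let $A\subset R^n$ be compact, with diameter at most $D>0$. Let $B\subseteq A$ be nonempty, convex and compact, and let $F:A\to R$. These objects are deterministic, while their approximations $F^t$ and $B^t$ may be random.

**Assumption P (convergence of problems).** With probability one,

(a) the functions $F^t:R^n\to R$ are convex and $\Delta_t=\sup_{b\in A}|F^t(b)-F(b)|\to0$;

(b) the sets $B^t$ are convex and compact, $A\supseteq B^1\supseteq B^2\supseteq\cdots$, and $\bigcap_tB^t=B$. ◊

It follows that $F$ is continuous on $A$ and convex on $B^1$. Hence $B^*=\arg\min_BF$ is nonempty, convex and compact. Write $F^*=\min_BF$ and $d(b)=\operatorname{dist}(b,B^*)$. With $B^0=A$, we measure the approximation error by the random variable
$$\eta_t=\max\Big\{\Delta_t,\ \max_{b\in B^{t-1}}\operatorname{dist}(b,B)\Big\}.$$
Then $\eta_t\to0$ a.s. Indeed, for $\delta>0$ the compact sets $\{b\in B^t:\operatorname{dist}(b,B)\ge\delta\}$ decrease to the empty set, so they are eventually empty.

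With $\Pi$ denoting Euclidean projection, the SQG method and its Cesàro averages are
$$\beta^{t+1}=\Pi_{B^t}(\beta^t-\rho_t\xi^t),\quad\beta^1\in B^1,\quad\rho_t\ge0,\qquad
\bar\beta^t=\frac{\sum_{\tau\le t}\rho_\tau\beta^\tau}{\sum_{\tau\le t}\rho_\tau}. \tag{3.1}$$

**Assumption G (stochastic quasigradients).** For a constant $C$ and every $t$, almost surely,
$$\|\xi^t\|\le C,\qquad g^t:=E[\xi^t\mid\mathcal G_t]\in\partial F^t(\beta^t),$$
where $\mathcal G_t$ is some σ-algebra for which $\beta^t$, $\rho_t$ and $\eta_1,\dots,\eta_t$ are measurable. ◊

The usual choice of $\mathcal G_t$ is the whole history before $\xi^t$ is drawn, and EKN's martingale argument requires conditioning on the past in this way. Here the $\mathcal G_t$ need not be nested. If $F^t$, $B^t$ and $\rho_t$ are deterministic, $\mathcal G_t=\sigma(\beta^t)$ is allowed.

**Theorem 3.1 (convergence of the iterates and bound for their averages; EKN, Theorem A.1).** *Let Assumptions P and G hold.*

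*(a) If $\sum_t\rho_t=\infty$ a.s. and $\sum_tE\rho_t^2<\infty$, then $d(\beta^t)\to0$ and $F(\beta^t)\to F^*$ with probability one.*

*(b) If the step sizes are deterministic and $\sum_{\tau\le t}\rho_\tau>0$, then*
$$EF(\bar\beta^t)-F^*\le\frac{Ed^2(\beta^1)+C^2\sum_{\tau\le t}\rho_\tau^2+4\sum_{\tau\le t}\rho_\tau E\Delta_\tau}{2\sum_{\tau\le t}\rho_\tau}. \tag{3.2}$$

EKN's printed statement differs in two places, and both corrections are necessary. It has $C$ and $2$ where (3.2), like the last line of their own proof, has $C^2$ and $4$; see Example A.1. It also writes the conditional expectation given $\beta^t$ alone, which is insufficient when the step sizes are random; see Example A.2.

### Two elementary estimates

Let $p^t=\Pi_{B^*}(\beta^t)$ and $d_t=d(\beta^t)$. Write $\beta^t-p^t=d_te^t$, where $e^t$ is a unit vector, or $e^t=0$ if $d_t=0$. For $\varepsilon\ge0$ put $u_t=(d_t-\varepsilon)^+$. All of these are $\mathcal G_t$-measurable, and $0\le u_t\le d_t\le D$. The subgradient inequality gives
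$$d_t\langle g^t,e^t\rangle\ge F^t(\beta^t)-F^t(p^t)\ge F(\beta^t)-F^*-2\Delta_t. \tag{3.3}$$

**Lemma 3.1 (one step).** *For every $\varepsilon\ge0$,*
$$u_{t+1}^2\le u_t^2-2\rho_tu_t\langle\xi^t,e^t\rangle+C^2\rho_t^2. \tag{3.4}$$

**Proof.** Projection on $B^t$ does not increase the distance to $p^t\in B^t$, and $0\le d_t-u_t\le\varepsilon$. Therefore
$$d_{t+1}\le\|\beta^{t+1}-p^t\|\le\|d_te^t-\rho_t\xi^t\|\le\varepsilon+\|u_te^t-\rho_t\xi^t\|.$$
Thus $u_{t+1}\le\|u_te^t-\rho_t\xi^t\|$, and squaring gives (3.4). □

**Lemma 3.2 (drift).** *For every $\varepsilon>0$ there is a deterministic $\delta>0$, depending only on $\varepsilon,F,A,B,D$, such that*
$$u_t\langle g^t,e^t\rangle\ge\delta u_t\quad\text{whenever }\eta_t\le\delta.$$

**Proof.** The continuous function $\max\{\operatorname{dist}(b,B),\,F(b)-F^*\}$ is positive on the compact set $\{b\in A:d(b)\ge\varepsilon\}$. Choose $\delta>0$ so that it is at least $(D+2)\delta$ there.

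Suppose $u_t>0$ and $\eta_t\le\delta$. Then $\beta^t$ lies in that set, and $\operatorname{dist}(\beta^t,B)\le\delta$ because $\beta^t\in B^{t-1}$. Hence $F(\beta^t)-F^*\ge(D+2)\delta$. By (3.3), $d_t\langle g^t,e^t\rangle\ge D\delta\ge d_t\delta$, and so $\langle g^t,e^t\rangle\ge\delta$. □

### Proof of Theorem 3.1

(a) Fix $\varepsilon>0$ and take $\delta$ from Lemma 3.2.

*Inequality (3.4) in expectation.* Fix $k$, and for $t\ge k$ let $\chi_t$ be the indicator of $\{\eta_k\le\delta,\dots,\eta_t\le\delta\}$. (For deterministic $F^t,B^t$ and large $k$, simply $\chi_t=1$.) It is $\mathcal G_t$-measurable, and $\chi_{t+1}\le\chi_t$. Multiply (3.4) by $\chi_t$ and take expectations. Conditioning on $\mathcal G_t$ replaces $\xi^t$ by $g^t$, so Lemma 3.2 gives
$$E\chi_{t+1}u_{t+1}^2\le E\chi_tu_t^2-2\delta\,E\chi_t\rho_tu_t+C^2E\rho_t^2. \tag{3.5}$$
Summing over $t\ge k$, we obtain
$$2\delta\,E\sum_{t\ge k}\chi_t\rho_tu_t\le D^2+C^2\sum_tE\rho_t^2<\infty .$$
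So the series on the left is a.s. finite, for all $k$ simultaneously. Since $\eta_t\to0$, almost every path has a $k$ for which all $\chi_t$ equal one. Hence $\sum_t\rho_tu_t<\infty$ a.s.

*Inequality (3.4) along a path.* On almost every path, $\sum\rho_tu_t<\infty$, $\sum\rho_t^2<\infty$ and $\sum\rho_t=\infty$. In particular, $\liminf u_t=0$. Since $|\langle\xi^\tau,e^\tau\rangle|\le C$, summing (3.4) gives
$$\sup_{t\ge s}u_t^2\le u_s^2+\sum_{\tau\ge s}\big(2C\rho_\tau u_\tau+C^2\rho_\tau^2\big). \tag{3.6}$$
The right-hand side has lower limit zero as $s\to\infty$. Thus $u_t\to0$, that is, $\limsup d_t\le\varepsilon$.

Taking $\varepsilon=1,\frac12,\frac13,\dots$ yields $d_t\to0$ a.s. By uniform continuity of $F$ on $A$, also $F(\beta^t)-F^*=F(\beta^t)-F(p^t)\to0$.

(b) This part is the averaging argument of Nemirovski and Yudin (1983), which EKN also use. Take $\varepsilon=0$, so that $u_\tau=d_\tau$. The expectation of (3.4), together with (3.3), gives
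$$2\rho_\tau\big(EF(\beta^\tau)-F^*\big)\le Ed_\tau^2-Ed_{\tau+1}^2+C^2\rho_\tau^2+4\rho_\tau E\Delta_\tau,$$
with the convention $0\cdot\infty=0$. Sum over $\tau\le t$ and divide by $2\sum_{\tau\le t}\rho_\tau$. All iterates lie in $B^1$, where $F$ is convex, so Jensen's inequality gives (3.2). □

The stationary case $F^t=F$, $B^t=B$ of part (a) is EKN's Theorem 3.1.

## 4. Consistency of the estimates

In estimation, a sample of size $N$ determines a risk function $F^N$ and a feasible set $B^N$. These are held fixed during $M=M(N)$ iterations:
$$\beta^{t+1}=\Pi_{B^N}(\beta^t-\rho_t\xi^t),\qquad\beta^1\in B^1,\quad\rho_t\ge0,\quad t=1,\dots,M. \tag{4.1}$$
We suppress the dependence of the run on $N$, and put $\eta^N=\max\{\Delta_N,\ \max_{b\in B^N}\operatorname{dist}(b,B)\}$.

**Assumption S (growing sample).** The sequence $(F^N,B^N)$ satisfies Assumption P. In each run, $\|\xi^t\|\le C$ with $C$ independent of $N$. Moreover, $E[\xi^t\mid\mathcal G_t]\in\partial F^N(\beta^t)$ for a σ-algebra $\mathcal G_t$ that makes $\beta^t$, $\rho_t$ and $\eta^N$ measurable. ◊

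**Theorem 4.1 (weak consistency of averaged and final iterates).** *Let Assumption S hold, and let $N\to\infty$.*

*(a) If the step sizes are deterministic, $S_N=\sum_{t\le M}\rho_t\to\infty$ and $\sum_{t\le M}\rho_t^2/S_N\to0$, then $d(\bar\beta^{M})\to0$ in probability.*

*(b) Suppose that $M\to\infty$ and $rt^{-\alpha}\le\rho_t\le Rt^{-\alpha}$ for $t_0\le t\le M$, where the constants $r,R>0$, $0<\alpha\le1$ and $t_0$ do not depend on $N$. Then $d(\beta^{M})\to0$ in probability.*

**Proof.** Fix $\varepsilon>0$, take $\delta$ from Lemma 3.2, and let $\chi$ be the indicator of $\{\eta^N\le\delta\}$. Then $P\{\chi=0\}\to0$. Put $u(b)=(d(b)-\varepsilon)^+$. By Markov's inequality, it suffices to show that the first or second moment of $\chi u$, evaluated at the estimate, tends to zero.

For $t\ge2$ we have $\beta^t\in B^N$, so the proofs of both lemmas apply with $F^N,B^N,\eta^N$. As in (3.5),
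$$E\chi u_{t+1}^2\le E\chi u_t^2-2\delta\,E\chi\rho_tu_t+C^2E\rho_t^2 \tag{4.2}$$
whenever $2\le t\le M$ and $E\rho_t^2<\infty$.

(a) The function $u$ is convex. Bounding $u_1$ by $D$ and summing (4.2), we get
$$E\chi u(\bar\beta^M)\le\frac1{S_N}\Big(\rho_1D+\frac{D^2+C^2\sum_{t\le M}\rho_t^2}{2\delta}\Big).$$
This tends to zero, since $\rho_1\le1+\rho_1^2$.

(b) Put $x_t=E\chi u_t^2$ and $c=2\delta r/D$. Since $u_t\ge u_t^2/D$, inequality (4.2) gives
$$x_{t+1}\le(1-ct^{-\alpha})x_t+C^2R^2t^{-2\alpha},\qquad \max\{2,t_0\}\le t\le M.$$
We treat this recursion in the standard way (cf. Turinici, 2021). Given $\kappa>0$, choose $T\ge\max\{2,t_0\}$, independent of $N$, with $cT^{-\alpha}\le1$ and $C^2R^2T^{-\alpha}\le c\kappa$. For $t\ge T$ we then have $x_{t+1}-\kappa\le(1-ct^{-\alpha})(x_t-\kappa)$. Hence, once $M>T$,
$$x_M\le\kappa+D^2\exp\Big(-c\sum_{t=T}^{M-1}t^{-\alpha}\Big).$$
The last term tends to zero and $\kappa$ is arbitrary, so $x_M\to0$. □

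When $F$ is strictly convex, $B^*$ is a single point, and parts (a) and (b) give EKN's Theorems 5.2 and 5.3. Assumption S spells out two conditions that those statements leave implicit, namely $B^N\subseteq A$ and $\|\xi^t\|\le C$. EKN rely on both when they apply their Theorem A.1 to prove Theorem 5.2, and hypothesis (ii) of their Theorem 5.3 bounds $\xi^t$ on $A$. Part (b) does not need their quadratic risk function, their lower eigenvalue bound, or their relations between that bound and the step size constants. It asserts consistency only, and does not give the rate of their Theorem A.2.

## 5. Conclusion

Under Assumptions P and G, convergence of the nonstationary SQG method follows from inequality (3.4) and a compactness estimate. In expectation, the inequality shows that $\sum\rho_tu_t$ is finite. Along a path, this same series and $\sum\rho_t^2$ bound all upward movement of $u_t^2$. These two steps replace both the martingale convergence theorem and the Lyapunov lemma of the original proof.

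## Appendix: Examples on the form of the theorem

These examples are not used in the proofs. Throughout, $A=[0,1]$, and $s=\pm1$ is a single fair random sign.

**Example A.1 (the printed constants).** Let $B^t=B=A$ and $\beta^1=1$.

Take $F^t(\beta)=F(\beta)=4\beta$, $\xi^t=C=4$ and $\rho_1=\frac12$. At $t=1$ the left-hand side of (3.2) is $4$. With $C$ in place of $C^2$, the right-hand side would be $2$.

Next take $F(\beta)=\beta$, $C=1$ and $\rho_\tau=\frac1{10}$. Let $F^\tau\equiv\frac12$ and $\xi^\tau=0$ for $\tau\le100$, and let $F^\tau=F$ and $\xi^\tau=1$ afterwards. At $t=100$ the left-hand side is $1$. With $2$ in place of $4$, the right-hand side would be $(1+1+10)/20=0.6$. ◊

**Example A.2 (random steps must enter the conditioning).** Let $B^t=B=A$ and $\beta^1=(1+s)/2$. Take $F^1(\beta)=-\beta$, $\xi^1=-1$ and $\rho_1=1$, so that $\beta^2=1$. For $t\ge2$ take
$$F^t(\beta)=F(\beta)=\beta,\qquad\xi^t=1+(-1)^ts,\qquad\rho_t=\frac{1-(-1)^ts}{t}.$$
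Then $\rho_t\xi^t=0$, so $\beta^t=1$ for all $t\ge2$, whereas $B^*=\{0\}$. Yet $E[\xi^t\mid\beta^t]\in\partial F^t(\beta^t)$ for all $t$, the steps are functions of $\beta^1$, $\sum\rho_t=\infty$ and $\sum E\rho_t^2<\infty$. ◊

**Example A.3 (the noise series may diverge).** Let $b_t=1/\ln(t+2)$, $B^t=[0,b_t]$ and $B=\{0\}$. Take $F^t(\beta)=F(\beta)=-\beta$, $\xi^t=s-1$, $\rho_t=1/t$ and $\beta^1=b_1$. Then $\beta^{t+1}=b_t$ is deterministic, and Theorem 3.1(a) applies with $\mathcal G_t=\sigma(\beta^t)$. However,
$$\sum_t\rho_t\langle g^t-\xi^t,\beta^t-p^t\rangle=-s\sum_t\frac{\beta^t}{t}$$
diverges on every path. EKN's proof requires this series to converge. ◊
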